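\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\title{A Short Proof of the Emergence of Hierarchies\\ in a Network Formation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cisneros-Velarde and Bullo introduced a network formation game in which agents are rewarded for their links and their rank, and pay for managing subordinates. They showed that, when links need no consent, the equilibrium networks are the sequential hierarchies that satisfy two families of inequalities. We prove this theorem, for all parameters of the game, from one monotonicity observation and one utility computation. We then apply the same observation to their other two theorems. When links need consent, we show by a four-agent example that the characterization in the arXiv version of their paper needs a correction, and we prove the corrected statement. Finally, under their assumption that rewards grow steeply with rank, we give a direct proof that random better responses converge almost surely, with or without consent.
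\end{abstract}

\section{Introduction}

Hierarchies can arise among individuals who are identical at the outset. Network formation games offer one explanation: each agent chooses links in her own interest, and rank is a property of the network that results. The \emph{static analysis} of such a game asks which networks are stable. Standard models are those of Bala and Goyal~\cite{BG}, where links are formed unilaterally, and of Jackson and Wolinsky~\cite{JWo}, where they need consent. The \emph{dynamic analysis} asks whether myopic agents reach a stable network. Its usual tools are the improving paths of Jackson and Watts~\cite{JWa} and the related notion of weak acyclicity of Young~\cite{Y}.

Cisneros-Velarde and Bullo~\cite{CB} carried out both analyses for a game that rewards rank explicitly.\footnote{All statement numbers and comments refer to the arXiv version of~\cite{CB}. We have not compared it with the journal text.} Their main theorem, \cite[Theorem~3.1]{CB}, identifies the equilibria for non-consensual agents as linearly ordered teams whose sizes are tied to the rewards by explicit inequalities. Two companion theorems treat consensual agents and convergence. Hierarchical equilibria have since been found in a different game, based on Katz centrality~\cite{RWT}, but we know of no other proofs of the theorems of~\cite{CB}.

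The original proof of the main theorem builds the hierarchy in stages. It excludes directed cycles, shows that components are complete, shows that each level has one component, and then supplies the edges between levels. Stability is checked by five separate computations: for the complete network, a link to the level just below, a link further down (with a telescoping estimate), the removal of a critical edge, and the removal of a non-critical edge.

\subsection{Contributions}

Our first and main contribution is a shorter proof of that theorem, restated here as Theorem~\ref{th:non}. It rests on the following observation (Lemma~\ref{lem:sender}):
\begin{quote}
\emph{Agent $i$ strictly prefers to have the link $ij$ unless, without it, $j$ can reach $i$ and $i$ cannot reach $j$.}
\end{quote}
Applied to absent links, this gives the whole structure of an equilibrium in one step. Applied to present links, it rules out every deletion except inside a team of two. A single formula then covers all links to lower levels. The same formula covers the remaining deletion, because splitting a team of two is the reverse of merging two teams of one. The proof also determines exactly which sequential hierarchies are equilibria for some parameters.

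Our second contribution concerns consensual agents. The conditions of \cite[Theorem~3.3]{CB} are not sufficient as printed (Example~\ref{ex:counter}), so that statement cannot be proved unchanged. Theorem~\ref{th:con} corrects one term and is proved for all parameters.

Our third contribution is a direct proof of the convergence theorem \cite[Theorem~4.4]{CB}, under its hypothesis that all reward increments exceed $\gamma+cn$.

The model, the inequalities and the deviations that produce them are due to~\cite{CB}. Special cases of Lemmas~\ref{lem:sender} and~\ref{lem:receiver} occur in the computations there, as do the kinds of moves used in our convergence proof. We use no result of~\cite{CB}, or of any other paper, without proof.

\subsection{Notation and preliminary modeling}

The agents are $N=\{1,\dots,n\}$, with $n\ge3$. A \emph{network} $G$ is a set of ordered pairs $ij$ of distinct agents, called edges or links. We write $G+ij$ and $G-ij$ for the addition and deletion of an edge. An edge $ij\in G$ is \emph{single} if $ji\notin G$, and then $i$ is a \emph{subordinate} of $j$. If $ij,ji\in G$, then $i$ and $j$ are \emph{collaborators}.

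We write $x\preceq y$ if $x=y$ or there is a directed path from $x$ to $y$. We write $x\prec y$, and say that $x$ is \emph{below} $y$, if $x\preceq y$ and $y\not\preceq x$. If neither agent can reach the other, they are \emph{incomparable}, written $x\parallel y$. A \emph{component} is a strongly connected component. The \emph{level} $\ell_y(G)$ is the length of a longest path in the condensation of $G$ that ends at the component of $y$. Equivalently,
\begin{equation}\label{eq:level}
\ell_y(G)=\max\{\ell_x(G)+1 \mid x\prec y\},\qquad \max\emptyset:=0 .
\end{equation}
The symbols $\preceq$, $\prec$, $\parallel$ and $\ell_y$ refer to $G$ unless another network is named.

A component is \emph{undirected} if it contains no single edge. An edge $ij$ of an undirected component is \emph{critical} if deleting it splits the component. This means that $\{i,j\}$ is a bridge of the component viewed as an undirected graph, so $ij$ is critical exactly when $ji$ is.

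\section{Model and game}

We recall the game of~\cite{CB}.

\subsection{Utility definition}

The \emph{parameters} are a link reward $\gamma>0$, a management cost $c>0$, and a non-negative, strictly increasing function $H$ of the level. Let $S_i(G)$ be the set of subordinates of $i$. The agents who share the work of managing $p\in S_i(G)$ form the set
\[
P_i(G,p)=\{i\}\cup\{x\mid px,\ ix,\ xi\in G\}.
\]

\begin{definition}[Utility function]
The \emph{load} and the \emph{utility} of agent $i$ are
\[
m_i(G)=\sum_{p\in S_i(G)}\frac1{|P_i(G,p)|},\qquad
u_i(G)=\gamma\,|\{j\mid ij\in G\}|+H(\ell_i(G))-c\,m_i(G).
\]
\end{definition}

\subsection{Game formulation and solution concept}

Each agent controls her outgoing edges. Either all agents are \emph{non-consensual} or all are \emph{consensual}.

\begin{definition}[Equilibrium network]
A \emph{move} adds or deletes one edge $ij$. It is \emph{admissible} if it does not decrease $u_i$ and, in the case of an addition among consensual agents, does not decrease $u_j$ either. A network is an \emph{equilibrium} if it has no admissible move.
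\end{definition}

This is \cite[Definition~2.3]{CB}, including its treatment of ties.

\section{Static Analysis}

\subsection{Hierarchical structures}

\begin{definition}[Hierarchical structures]
A \emph{hierarchical structure} is a weakly connected network whose components are undirected. A \emph{sequential hierarchy} is a network of the form
\[
G=\{ij\mid i\ne j,\ i\in L_a,\ j\in L_b,\ a\le b\},
\]
where the non-empty \emph{teams} $L_0,\dots,L_{k-1}$ partition $N$.\footnote{The completeness of teams is implicit in \cite[Definition~3.1]{CB}. It is stated in the paragraph that follows that definition and in \cite[Remark~3.2]{CB}.} We put $q_\ell=|L_\ell|$ and $s_\ell=q_0+\dots+q_{\ell-1}$.
\end{definition}

In a sequential hierarchy the teams are the components, $L_\ell$ has level $\ell$, and the critical edges are those inside teams of two. For an agent $i$ of level $\ell>0$, the number $q_\ell$ is written $|P_i(G)|$ in~\cite{CB}.

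\subsection{Solution Analysis}

The two theorems of this section are proved in Appendix~\ref{app:static}.

\begin{theorem}[Non-consensual agents]\label{th:non}
Fix any parameters and let the agents be non-consensual. A network is an equilibrium if and only if it is a sequential hierarchy, with teams $L_0,\dots,L_{k-1}$ say, such that
\begin{align}
H(\ell)-H(\ell-1)&>\gamma+c\,\frac{q_\ell+s_\ell}{q_\ell(q_\ell+1)} &&\text{for }0<\ell<k,\label{eq:lower}\\
H(\ell+1)-H(\ell)&<\gamma+c\Big(1+\frac{s_\ell}{2}\Big) &&\text{whenever }q_\ell=2.\label{eq:upper}
\end{align}
Moreover, a sequential hierarchy is an equilibrium for some parameters if and only if there is no $\ell$ with $q_\ell=2$ and $q_{\ell+1}=1$. In particular, $\{12,21,13,23\}$ is never an equilibrium.
\end{theorem}

\begin{remark}[Relation to the original statement]
Theorem~\ref{th:non} is \cite[Theorem~3.1]{CB} with a sharper last part. The original asserts only that some sequential hierarchy is never an equilibrium.
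\end{remark}

\begin{theorem}[Consensual agents]\label{th:con}
Fix any parameters and let the agents be consensual. A network $G$ is an equilibrium if and only if it is a disjoint union of hierarchical structures and the following conditions hold.
\begin{enumerate}
\item\label{c1} For every single edge $ji$,
\[
H(\ell_i)-H(\ell_i(G+ij))>\gamma+c\,\big(m_i(G)-m_i(G+ij)\big).
\]
\item\label{c2} For all $i\parallel j$ with $\ell_i\ge\ell_j$,
\[
H(\ell_i+1)-H(\ell_j)<c .
\]
\item\label{c3} For every critical edge $ij$ with $\ell_i(G-ij)=\ell_i+1$,
\[
H(\ell_i+1)-H(\ell_i)<\gamma+c\,\big(m_i(G-ij)-m_i(G)\big).
\]
\end{enumerate}
Moreover, there are hierarchical structures, both sequential and non-sequential, that are not equilibria for any parameters or either type of agent.
\end{theorem}

\begin{remark}[The correction in Theorem~\ref{th:con}]
The load differences in~\ref{c1} and~\ref{c3} expand to the expressions in \cite[Theorem~3.3]{CB}:
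\begin{align*}
m_i(G)-m_i(G+ij)&=\frac1{|P_i(G,j)|}+\sum_{p\in S_i(G)\setminus\{j\}}\Big(\frac1{|P_i(G,p)|}-\frac1{|P_i(G+ij,p)|}\Big),\\
m_i(G-ij)-m_i(G)&=1+\sum_{p\in S_i(G)}\Big(\frac1{|P_i(G-ij,p)|}-\frac1{|P_i(G,p)|}\Big).
\end{align*}
The second line uses $P_i(G-ij,j)=\{i\}$, which holds because a bridge lies in no triangle. We apply~\ref{c1} to single edges and~\ref{c2} to pairs with no path in either direction, as the proof in~\cite{CB} does.

The substantive change is that~\cite{CB} has $\ell_j$ in place of $\ell_i(G+ij)$ in~\ref{c1}. By Lemma~\ref{lem:receiver}, $\ell_i(G+ij)=\ell_j(G+ij)\ge\ell_j$, with equality if $G$ has no incomparable pair. The original condition is therefore always necessary, and it agrees with ours for such networks. The next example shows that it is too weak in general.
\end{remark}

\begin{example}\label{ex:counter}
Let $n=4$ and $G=\{13,14,23,24,34,43\}$. If agent $3$ adds the edge $31$, she stays at level $1$, because agent $2$ is still below her. She gains $\gamma+c/2$, and agent $1$ gains $H(1)-H(0)$. Thus $G$ is never an equilibrium, for either type of agent.

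Now take $\gamma=1$, $c=8$ and $(H(0),H(1),H(2))=(0,6,7)$. The three conditions of \cite[Theorem~3.3]{CB} read $6>5$, $6<8$ and $1<17$, and all hold. If the second is also imposed on pairs with a path in just one direction, as its wording allows, the only new requirement is $7<8$.
\end{example}

\section{Dynamic Analysis}

\begin{definition}[Network formation process]
Start from any network $G(0)$. At each time, draw an ordered pair $(i,j)$ of distinct agents, independently and from a fixed distribution of full support. Add or delete $ij$ if that move is admissible, and otherwise leave the network unchanged.
\end{definition}

This is the better-response process of~\cite[Section~4]{CB}, in which an indifferent agent switches. Its absorbing states are the equilibria. The following is \cite[Theorem~4.4]{CB}, and it is proved in Appendix~\ref{app:dynamic}.

\begin{theorem}[Convergence of the network formation process]\label{th:conv}
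Suppose that
\begin{equation}\label{eq:steep}
H(\ell+1)-H(\ell)>\gamma+cn\qquad\text{for }0\le\ell\le n-2 .
\end{equation}
For either type of agent and any initial network, the process almost surely reaches an equilibrium in finite time. This equilibrium is weakly connected and has no critical edge.
\end{theorem}

\begin{remark}[Starting from the empty network]
We do not recover \cite[Corollary~4.5]{CB}, which asserts that the limit has only single edges when $G(0)=\emptyset$. That assertion fails for four non-consensual agents. The successive additions $14,24,34,41,42,12,21,31,32$ are admissible, since none lowers the level or raises the load of the agent who makes it. They produce the sequential hierarchy with teams $\{3\}$ and $\{1,2,4\}$, which is an equilibrium under~\eqref{eq:steep}.
\end{remark}

\section{Conclusion}

In this game, the only reason for an agent to forgo a link is that it would close a cycle through someone below her. Without consent, this fact alone forces every equilibrium to be a sequential hierarchy, and one formula decides which hierarchies are stable. With consent, one must also track the level of the agent who receives the link, and doing so yields the corrected characterization. Our convergence proof uses~\eqref{eq:steep}, and we have not treated the dynamics for smaller reward increments.

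\appendix

\section{Proofs for the Static Analysis section}\label{app:static}

The level of $x$ depends only on the edges that lie on walks ending at $x$. Hence
\begin{equation}\label{eq:local}
j\not\preceq x\quad\Longrightarrow\quad \ell_x(G+ij)=\ell_x(G).
\end{equation}

\subsection{Non-consensual agents}

\begin{lemma}[The sender of a link]\label{lem:sender}
Let $ij\notin G$. Then $m_i(G+ij)\le m_i(G)$. Unless $j\prec i$, we also have $u_i(G+ij)\ge u_i(G)+\gamma$.
\end{lemma}

\begin{proof}
Adding $ij$ gives $i$ no new subordinate and shrinks no set $P_i(G,p)$, so her load does not increase. If $j\prec i$ fails, then either $j\not\preceq i$ and~\eqref{eq:local} applies, or $i\preceq j$ and the new edge does not alter reachability. In both cases $i$ keeps her level and earns $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:non}]
\emph{Structure.} Let $G$ be an equilibrium. If $ij\in G$, then $\ell_i\le\ell_j$. If $ij\notin G$, then $j\prec i$ by Lemma~\ref{lem:sender}, so $\ell_i>\ell_j$. Thus $G=\{ij\mid i\neq j,\ \ell_i\le\ell_j\}$ is a sequential hierarchy. It remains to decide when a sequential hierarchy $G$ has no admissible move.

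\emph{Additions.} An absent edge $ij$ has $i\in L_\ell$ and $j\in L_r$ with $r<\ell$. Put $q=q_\ell$. Adding $ij$ merges $L_r,\dots,L_\ell$ into one component of level $r$. Beforehand, each subordinate contributes $1/q$ to the load of $i$. Afterwards, $j$ contributes nothing, the $s_{r+1}-1$ agents with an edge to $j$ contribute $1/(q+1)$ each, and the other contributions are unchanged. The load therefore falls by $\frac1q+\frac{s_{r+1}-1}{q(q+1)}$, and
\begin{equation}\label{eq:gain}
u_i(G+ij)-u_i(G)=\gamma+H(r)-H(\ell)+c\,\frac{q+s_{r+1}}{q(q+1)} .
\end{equation}
This increases with $r$. So it is negative for all $r<\ell$ exactly when it is negative for $r=\ell-1$, which is~\eqref{eq:lower}.

\emph{Deletions.} Let $ij\in G$ with $i\in L_\ell$. By Lemma~\ref{lem:sender} applied to $G-ij$, deleting $ij$ hurts $i$ unless $j\prec i$ in $G-ij$. That requires $j\in L_\ell$, and in fact $L_\ell=\{i,j\}$, since a third member would provide a path from $i$ to $j$. In this case $G-ij$ is again a sequential hierarchy, with teams $\{j\}$ and $\{i\}$ at levels $\ell$ and $\ell+1$. Formula~\eqref{eq:gain} for that hierarchy gives
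\[
u_i(G)-u_i(G-ij)=\gamma+H(\ell)-H(\ell+1)+c\,\frac{1+(s_\ell+1)}{2},
\]
which is positive exactly when~\eqref{eq:upper} holds. This proves the characterization.

\emph{Existence of parameters.} The increments of $H$ are arbitrary positive numbers. The increment $H(\ell+1)-H(\ell)$ is constrained by both~\eqref{eq:lower} and~\eqref{eq:upper} only when $q_\ell=2$ and $\ell+1<k$. With $q=q_{\ell+1}$ and $s=s_\ell+2$, the two bounds are compatible exactly when $\frac{q+s}{q(q+1)}<\frac s2$. This fails for $q=1$. It holds for $q\ge2$, since the left side is then at most $\frac13+\frac s6$ and $s\ge2$.
\end{proof}

\subsection{Consensual agents}

The two companion theorems need two further lemmas.

\begin{lemma}[The receiver of a link]\label{lem:receiver}
Let $ij\notin G$. Then
\begin{equation}\label{eq:receiver}
\ell_j(G+ij)=\max\big(\{\ell_j\}\cup\{\ell_x+1\mid x\preceq i,\ x\parallel j\}\big).
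\end{equation}
If $ji\in G$, then $u_j(G+ij)\ge u_j(G)$. If $ji\notin G$, then the load of $j$ strictly increases, and it increases by exactly $1$ when $i\not\preceq j$. In particular,
\begin{equation}\label{eq:incomp}
u_j(G+ij)-u_j(G)=H(\ell_i+1)-H(\ell_j)-c\qquad\text{if }i\parallel j\text{ and }\ell_i\ge\ell_j .
\end{equation}
\end{lemma}

\begin{proof}
The new edge does not change whom $j$ can reach, and it lets every $x\preceq i$ reach $j$. So the agents below $j$ in $G+ij$ are those below her in $G$, together with the agents $x\preceq i$ with $x\parallel j$. All of them keep their levels by~\eqref{eq:local}, and~\eqref{eq:receiver} follows from~\eqref{eq:level}.

If $ji\in G$, then $j$ gains a collaborator and no subordinate. Her load does not rise and her level does not fall. If $ji\notin G$, the only change in her load is the new term $1/|P_j(G+ij,i)|$. This term equals $1$ unless $i$ has an edge to a collaborator of $j$, which would give $i\preceq j$. Finally, in the situation of~\eqref{eq:incomp}, the maximum in~\eqref{eq:receiver} is attained at $x=i$.
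\end{proof}

\begin{lemma}[Critical edges]\label{lem:critical}
Let $ij$ be a critical edge of an undirected component $K$ of level $\ell$. Then $\ell_i(G-ij)\le\ell+1$. After possibly exchanging $i$ and $j$, equality holds.
\end{lemma}

\begin{proof}
Let $A\ni i$ and $B\ni j$ be the two sides of the bridge. They are components of $G-ij$, in which $j\prec i$. Let $D$ be the set of agents below $K$ in $G$. Their levels are less than $\ell$, and by~\eqref{eq:local} the deletion does not change them. In $G-ij$, the agents below $j$ lie in $D$, and those below $i$ lie in $D\cup B$. Hence $\ell_j(G-ij)\le\ell$ and $\ell_i(G-ij)\le\ell+1$.

If $\ell=0$, both bounds are attained. If $\ell>0$, some agent of level $\ell-1$ has an edge into $K$. Name the sides so that this edge enters $B$, and again both bounds are attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:con}]
There are three kinds of move.

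\emph{Adding $ij$ when $ji\in G$.} By Lemma~\ref{lem:receiver}, $j$ consents. So the move is inadmissible exactly when $u_i(G+ij)<u_i(G)$, which is~\ref{c1}. By Lemma~\ref{lem:sender} this forces $j\prec i$. The components of an equilibrium are therefore undirected, that is, it is a disjoint union of hierarchical structures. We assume this of $G$ from now on.

\emph{Adding $ij$ when $ji\notin G$.} If~\ref{c2} fails for a pair $i,j$, then adding $ij$ is admissible by Lemma~\ref{lem:sender} and~\eqref{eq:incomp}. Conversely, assume~\ref{c2} and let $ij,ji\notin G$. If the addition leaves the level of $j$ unchanged, she refuses it because her load rises. Otherwise, by~\eqref{eq:receiver}, her new level is $\ell_x+1$ for some $x\preceq i$ with $x\parallel j$ and $\ell_x\ge\ell_j$. Then $i\not\preceq j$, so her utility changes by $H(\ell_x+1)-H(\ell_j)-c$. This is negative by~\ref{c2} for the pair $x,j$.

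\emph{Deleting $ij$.} By Lemma~\ref{lem:sender}, this hurts $i$ unless $j\prec i$ in $G-ij$, in which case $ij$ is critical. The deletion costs her $\gamma$ and does not reduce her load, so it also hurts her unless her level rises. By Lemma~\ref{lem:critical}, only the edges in~\ref{c3} remain. For these, the stated inequality is $u_i(G-ij)<u_i(G)$.

For the last assertion, Example~\ref{ex:counter} gives a non-sequential structure. For the sequential hierarchy $\{12,21,13,23\}$, conditions~\ref{c1} and~\ref{c3} demand $\gamma+\frac32c<H(1)-H(0)<\gamma+c$, which is impossible. Theorem~\ref{th:non} excludes it for non-consensual agents.
\end{proof}

\section{Proofs for the Dynamic Analysis section}\label{app:dynamic}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
We lead any network to an equilibrium by admissible moves, performing each of the following phases once. Recall that loads lie between $0$ and $n-1$.
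\begin{enumerate}[label=\arabic*)]
\item While some component contains a single edge $ji$, add $ij$. This is admissible by Lemmas~\ref{lem:sender} and~\ref{lem:receiver}. At the end, all components are undirected.
\item While there is a critical edge, choose its orientation $ij$ so that deleting it raises the level of $i$ (Lemma~\ref{lem:critical}), and delete it. This is admissible by~\eqref{eq:steep}, and the components remain undirected.
\item While there is a pair $i\parallel j$, name it so that $\ell_i\ge\ell_j$ and add $ij$. This is admissible by Lemma~\ref{lem:sender}, \eqref{eq:incomp} and~\eqref{eq:steep}. It creates no cycle, so the components and their internal edges do not change.
\end{enumerate}
Each phase terminates, because it only adds or only deletes edges. The resulting network has undirected components, no critical edge and no incomparable pair.

For consensual agents, this network is an equilibrium by Theorem~\ref{th:con}. Conditions~\ref{c2} and~\ref{c3} are vacuous. For a single edge $ji$, formula~\eqref{eq:receiver} gives $\ell_i(G+ij)=\ell_j(G+ij)=\ell_j<\ell_i$, so~\ref{c1} follows from~\eqref{eq:steep}.

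For non-consensual agents, go on to add every absent edge $ij$ with $i\preceq j$. These moves are admissible by Lemma~\ref{lem:sender} and preserve reachability, so they produce a sequential hierarchy with the same components. It has no team of two, since such a component would have had a critical edge. As~\eqref{eq:steep} implies~\eqref{eq:lower}, it is an equilibrium by Theorem~\ref{th:non}.

We finish with the standard absorption argument (cf.~\cite{JWa,Y}). There are finitely many networks, so the sequences above have length at most some $T$. Let $\varepsilon>0$ be the least probability of drawing a pair. From any network, the process is absorbed within $T$ steps with probability at least $\varepsilon^T$. It is therefore still unabsorbed after $tT$ steps with probability at most $(1-\varepsilon^T)^t$, which tends to $0$.

An equilibrium allows no move of phases 1)--3). So it has no critical edge and no incomparable pair, and in particular it is weakly connected.
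\end{proof}

\end{document}
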